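# Limits to transfer learning from low temperatures in barrier landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement Learning is inefficient when the applied force is weak compared to thermal noise. A proposed remedy is to learn the actions in the cold and reuse them unchanged. We determine what this can achieve for activated hopping between wells of equal depth, with a force that can favor any one hop. We grant perfect learning, evaluate the policy in the high-temperature limit, and average over targets. If the barriers are distinct and the force affects only the favored hop, a sufficiently cold policy obeys an exact sum rule on every finite network: its improvement is set by the mean electrical resistance of the network, whatever the barriers. Its efficiency is of order $\ln L/L$ on an $L\times L$ periodic lattice. We then let $L\to\infty$ at a fixed learning temperature $T$, with independent uniform barriers whose spread $\Delta$ exceeds the work $f$ of the force. For some $c>0$, the efficiency is $O((f/\Delta)^{1/2+c})$ whenever $k_BT\le f/\ln16$, and $O((f/\Delta)^{1+2c})$ if also $k_BT\le f/\ln(\Delta/f)$. Conversely, when $f/\Delta$ is large enough, a suitable learning temperature keeps the efficiency on this lattice bounded away from zero.

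---

Reinforcement Learning (RL) [1] has been used to steer microswimmers [2] and to assemble colloidal clusters [3]. In smaller devices, the work of the available forces falls below the thermal energy. Boccardo and Pierre-Louis [4] found that the efficiency of standard RL methods then vanishes linearly with the ratio of these two energies. They also proposed to learn at a lower temperature and to transfer the policy. For a 7-particle cluster, this restored efficiencies of up to 0.4, which they attributed to the robustness of the optimal actions near the target.

How far this remedy extends has remained unclear. Optimal policies of clusters undergo transitions as the temperature varies [5]. In gridworlds with random traps, Bilaï Biloa and Pierre-Louis [6] recently found that the optimal policy follows weighted shortest paths at strong bias, and the gradient of the unforced first passage time at weak bias. These studies show that cold and hot policies differ. They do not bound the performance of one policy in the conditions of the other.

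Here we obtain such bounds for navigation among barriers. We assume that the optimal cold policy is known exactly, so that the limits we find cannot be lifted by longer training or by a better way of finding that policy. Our starting point is the known role of the minimum spanning tree in strongly disordered optimal paths [7,8] and in low-temperature kinetics [9]. We show that all spanning trees bring the same target-averaged improvement at high temperature. We then use near-critical percolation to treat large square lattices at a finite learning temperature. There, the success of transfer is controlled by the ratio of the work of the force to the spread of the barriers.

***Barrier model.*** The states are the $N\ge2$ vertices of a connected simple graph, with degrees $q_s\le q$. Each edge $e$ carries a barrier $B_e$, which is the same in both directions. Without force, the hopping rate is

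$$\gamma_e=\exp(-B_e/k_BT), \tag{1}$$

in units of the attempt frequency. In each state, the agent either applies no force or *drives* one of the incident edges. The rate of the driven hop is multiplied by

$$\lambda=\exp(f/k_BT), \tag{2}$$

where $f>0$ is the work of the force between the well and the saddle.

With *edge driving*, the other rates are unchanged. On the periodic lattice $(\mathbb Z/L\mathbb Z)^D$ with $L\ge3$, we also consider *field driving*, where in addition the rate of the opposite hop is divided by $\lambda$. This is the Arrhenius coupling of Refs. [4,6] for a force $F$ along a lattice axis, with $f=Fd/2$ and $d$ the lattice constant.

For each target $z$, let $\pi_z$ be a deterministic policy that minimizes the mean first passage time to $z$ from every state at the learning temperature $T$. Our results hold for any choice among degenerate optimal policies. No force is applied in the target itself.

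***Transfer efficiency.*** As in Ref. [4], policies are assessed at a temperature $T_2$ through the mean time $\tau^{\rm r}(z)$ needed to return to the target after leaving it. We define

$$\eta=\lim_{T_2\to\infty}\frac{\sum_z q_z\,[\tau^{\rm r}_0(z)-\tau^{\rm r}_{\pi_z}(z)]}{\sum_z q_z\,[\tau^{\rm r}_0(z)-\tau^{\rm r}_*(z)]}, \tag{3}$$

where $0$ denotes zero force and $*$ the optimal policy at $T_2$. On periodic lattices, $\eta$ is simply the average over targets of the limiting efficiency of Ref. [4]. The limit $T_2\to\infty$ is always taken before any large-size limit.

Let $H_z(s)$ be the mean first passage time from $s$ to $z$ when all rates equal one, and let $\langle\cdot\rangle$ be the uniform average over $z$. The weak-force expansion [4,6], rederived in Supplemental Material (SM) Sec. I, gives

$$\eta=\frac{\langle G_z\rangle}{\langle G_z^*\rangle},\qquad G_z=\sum_{s\ne z}\,[H_z(s)-H_z(s')] \tag{4}$$

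for edge driving. Here $s'$ is the neighbor towards which $\pi_z$ drives the state $s$ (with $s'=s$ for zero force), and $G_z^*$ is the maximum of the gain $G_z$ over all policies. For field driving, $H_z(s)$ in Eq. (4) is replaced by the value of $H_z$ at the neighbor opposite to $s'$.

***Sum rule at low temperatures.*** Let $\bar\ell$ be the mean graph distance between two independent uniform states. Let $\bar R$ be the mean effective resistance between them when each edge is a unit resistor.

**Theorem 1.** *Assume that any two barriers differ by at least $\delta>0$, and that $k_BT<\min\{f/\ln(4q),\ \delta/\ln(2N)\}$. With edge driving, on any graph,*

$$\langle G_z\rangle=N\bar R. \tag{5}$$

*Hence $\eta$ is independent of the barriers and of the force, and $\eta\le q\bar R/\bar\ell$. On periodic lattices with either driving, as $L\to\infty$, $\eta$ is of order $\ln L/L$ for $D=2$ and is $O(1/L)$ for $D\ge3$.*

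The derivation of Eq. (5) is short. We show in SM Sec. II that for $\lambda\ge4q$, the edges driven by $\pi_z$ form a spanning tree oriented towards $z$. Under the assumptions of the theorem, this is the minimum spanning tree $\mathcal M$ of the barriers, for every target.

Now take any spanning tree $\mathcal S$ oriented towards $z$. Each state $s\ne z$ has one outgoing edge and $\deg_{\mathcal S}(s)-1$ incoming edges. Since $H_z(z)=0$, the sum in Eq. (4) equals

$$\Phi_z(\mathcal S)=\sum_s\,[2-\deg_{\mathcal S}(s)]\,H_z(s). \tag{6}$$

The coefficients no longer depend on the orientation, and they add up to $2N-2(N-1)=2$. Moreover, $\langle H_z(s)\rangle=N\bar R/2$ for every $s$. This is Kemeny's constant [10], recalled in SM Sec. I. Averaging Eq. (6) over $z$ with $\mathcal S=\mathcal M$ proves Eq. (5). The other statements are proved in SM Secs. I and III.

Thus, the transferred gain is set by a resistance, while the optimal gain is at least proportional to a distance. With edge driving, $\eta=1$ on trees, $\eta\to2/3$ on long rings, and $\eta=2/N$ on the complete graph. On expander graphs of bounded degree, $\eta=O(1/\ln N)$. For a machine made of $m$ two-state switches, whose graph is the hypercube, $\eta\sim2/(m\ln m)$.

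The average over targets is essential. With edge driving, the hot optimal policy for a given target is itself a spanning tree, and the barriers can be designed so that this tree is $\mathcal M$. Transfer is then perfect for that target. By Eq. (5), whatever is won there is lost on the other targets.

***Vanishing transfer at finite temperatures.*** Theorem 1 requires lower and lower temperatures as the system grows. One could hope to do better at a fixed temperature, cold enough for the force to dominate the noise but warm enough for many routes to remain in use. The next result limits this possibility.

**Theorem 2.** *Consider the $L\times L$ periodic lattice with either driving, and independent barriers that are uniform on an interval of width $\Delta$. Set $\theta=k_BT/\Delta$. There are absolute constants $C,c>0$ such that, whenever $\lambda\ge16$,*

$$\limsup_{L\to\infty}\ \mathbb E|\eta|\le C\left(\theta^2+\frac{\theta}{\lambda}\right)^{1/2+c}, \tag{7}$$

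*where $\mathbb E$ is the average over the barriers.*

The condition $\lambda\ge16$ implies $\theta\le f/\Delta$. For $f<\Delta$, the efficiency is therefore $O((f/\Delta)^{1/2+c})$ at all these learning temperatures. If also $\lambda\ge\Delta/f$, it is $O((f/\Delta)^{1+2c})$. In this regime, the efficiency of a perfectly learned cold policy vanishes faster than linearly with the force, whereas transfer was introduced to escape a linear decay.

The proof is given in SM Sec. IV, and its outline is as follows. At finite temperature, the tree of the policy depends on the target, and it differs from $\mathcal M$ by exchanges of edges. By Eq. (6), the effect of an exchange is controlled by the distance between the two edges. An edge outside $\mathcal M$ can be driven only if its barrier nearly ties with two others, or ties very closely with one. Such edges have a density of at most $\kappa\approx\theta^2+\theta/\lambda$. We cut $\mathcal M$ into pieces of diameter about $r$, using a density of cuts close to $r^{-2}$, and pair the exchanged edges within each piece. This bounds $\eta$ by about $\kappa r+1/r$, whose minimum is of order $\sqrt\kappa$. The additional exponent $c$ arises because most exchanges take place on short loops.

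***Transfer with strong forces.*** When the force dominates the disorder, the conclusion is reversed.

**Theorem 3.** *There are absolute constants $A,c>0$ with the following property. Consider the $L\times L$ periodic lattice with $L\ge A$, either driving, and arbitrary barriers in an interval of width $\Delta$. If $A\Delta\le k_BT\le f/A$, then $\eta\ge c$.*

Such a learning temperature exists as soon as $f\ge A^2\Delta$. The proof is in SM Sec. V.

***Discussion.*** On large square lattices with random barriers, transfer from low temperatures trades the small parameter $f/k_BT_2$ for $f/\Delta$, which cooling cannot change. The robustness of the actions near the target is also limited. Under the assumptions of Theorem 1, the neighbors that are driven directly into the target are its neighbors in $\mathcal M$. There are fewer than two of them on average, whatever the degree of the graph.

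Our results do not contradict the simulations of Ref. [4]. The clusters studied there are small, and they have unequal well depths, highly degenerate barriers and only three actions. We have shown that their favorable behavior does not extend to activated systems in general. We have not bounded agents that use cold data to build a model and then compute a new policy for $T_2$. In the regimes where our bounds vanish, a finite efficiency requires some such departure from the cold optimum.

Finally, we do not claim that the exponent in Eq. (7) is optimal. For $\lambda\to\infty$, one may picture a single usable channel per percolation correlation length. This suggests $\eta\sim\theta^{4/3}$, which we leave as a conjecture.

---

## Supplemental Material

The positive constants $C,c$ may change from line to line and depend at most on $D$. We write $\nabla u$ for the difference of $u$ along an edge with a fixed orientation.

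### I. High-temperature expansion

Let $\mathcal Lu(s)=\sum_{x\sim s}[u(x)-u(s)]$, so that $\mathcal LH_z=-1$ away from $z$. If $u(z)=0$, summation by parts gives

$$\sum_{s\sim z}u(s)=-\sum_{s\ne z}\mathcal Lu(s),\qquad \sum_e\nabla H_z\,\nabla u=\sum_su(s). \tag{S1}$$

For a fixed policy, first passage times are analytic in $1/T_2$. Subtracting the backward equations with and without force shows that the force reduces them by $(f/k_BT_2)\,u+O(T_2^{-2})$. For edge driving, $u(z)=0$ and

$$-\mathcal Lu(s)=H_z(s)-H_z(s')\qquad(s\ne z).$$

For field driving with $s'=s+\mathbf e$, the right-hand side is $H_z(s-\mathbf e)-H_z(s+\mathbf e)$. The first hop out of $z$ is uniform up to $O(1/T_2)$. The first identity in Eq. (S1) therefore yields

$$q_z[\tau_0^{\rm r}(z)-\tau_\pi^{\rm r}(z)]=\frac{f}{k_BT_2}\,G_z+O(T_2^{-2}).$$

Since there are finitely many deterministic policies, Eq. (4) follows.

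Let $P_t$ be the transition kernel of $\mathcal L$, and let $g=\int_0^\infty(P_t-1/N)\,dt$. Then $H_z(s)=N[g(z,z)-g(s,z)]$, and the resistance between $s$ and $z$ is $g(s,s)+g(z,z)-2g(s,z)$. The rows of $g$ sum to zero, so

$$\langle H_z(s)\rangle=\operatorname{tr}g=N\bar R/2. \tag{S2}$$

For edge driving, $G_z^*$ is the sum over $s\neq z$ of the largest drop of $H_z$ from $s$ to a neighbor. Every nonzero $|\nabla H_z|$ is a drop from one endpoint of its edge. Taking $u$ in Eq. (S1) to be the graph distance $\ell(\cdot,z)$, we find

$$q\,G^*_z\ \ge\ \sum_e|\nabla H_z|\ \ge\ \sum_s\ell(s,z). \tag{S3}$$

Together with Eq. (5), this gives $\eta\le q\bar R/\bar\ell$.

The examples in the main text follow from these formulas.

- On a tree, the cold and hot optimal policies coincide.
- On a ring, $\bar R\sim N/6$ and $G_z^*\sim N^2/4$.
- On the complete graph, $N\bar R=2(N-1)/N$ and $G_z^*=N-1$.
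- With bounded degrees and a spectral gap bounded below, $\bar R$ is bounded and $\bar\ell$ is at least of order $\ln N$.
- On the hypercube, $\bar R=N^{-1}\sum_{k\ge1}\binom mk/k\sim2/m$ and $G_z^*=\sum_{k\ge1}k^{-1}\sum_{j\ge k}\binom mj\sim N\ln m$.

### II. Optimal policies at low temperatures

Give each edge the length $w_e=1/\gamma_e$ at the learning temperature, and let $\rho$ be the resulting shortest-path distance. Let $\tau(s)$ be the optimal mean first passage time to $z$ at that temperature.

**Lemma 1.** *Let $\lambda\ge4q$, with either driving. For all states $x,y$,*

$$|\tau(x)-\tau(y)|\le\frac{\rho(x,y)}{\lambda-q}. \tag{S4}$$

*At every $x\ne z$, an optimal policy drives some edge $e=xy$, and*

$$\tau(x)-\tau(y)\ge\Big(1-\frac{2q}\lambda\Big)\frac{w_e}{\lambda-q}. \tag{S5}$$

*Proof.* Suppose that we always drive the first edge of a shortest path to $y$. This edge contributes $-\lambda$ to the drift of $\rho(\cdot,y)$. Any other edge $e$ contributes at most $\gamma_ew_e=1$. Hence $y$ is reached from $x$ in mean time at most $\rho(x,y)/(\lambda-q)$. Acting optimally afterwards, and then exchanging the roles of $x$ and $y$, proves Eq. (S4).

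Under an optimal action at $x$, we have $\sum_{y\sim x}\mu_y\gamma_{xy}[\tau(x)-\tau(y)]=1$, where $\mu_y=\lambda$ on a driven edge and $\mu_y\le1$ otherwise. By Eq. (S4), the undriven edges contribute at most $q/(\lambda-q)<1$. So some edge is driven, and it contributes at least $(\lambda-2q)/(\lambda-q)$. This is Eq. (S5). ∎

Since $\tau$ strictly decreases along the driven edges, they form a spanning tree $\mathcal S_z$ oriented towards $z$. By Eqs. (S4) and (S5), each of its edges $e=xy$ obeys

$$(1-2q/\lambda)\,w_e\le\rho(x,y). \tag{S6}$$

We will use the minimax property of $\mathcal M$: the path in $\mathcal M$ between two states minimizes the largest barrier among all paths between them. Under the assumptions of Theorem 1, the endpoints of an edge $e\notin\mathcal M$ are thus joined by fewer than $N$ edges, each with barrier at most $B_e-\delta$. Then $\rho(x,y)\le Ne^{-\delta/k_BT}w_e<w_e/2$, which violates Eq. (S6). Hence $\mathcal S_z=\mathcal M$.

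### III. Periodic lattices

On a ring, $P_t(0,x)$ decreases with the distance from $0$ to $x$. The $\ell^1$ norm of its gradient is therefore twice the difference between its maximum and its minimum. Its Fourier series bounds this by $C(1+t)^{-1/2}e^{-ct/L^2}$.

In dimension $D$, the kernel is a product of ring kernels. By the semigroup property, any $k$-fold lattice difference with $k\le3$ obeys $\|\nabla^kP_t\|_1\le C(1+t)^{-k/2}e^{-ct/L^2}$. Integrating over $t$ and using translation invariance,

$$\langle|\nabla^kH_z(s)|\rangle=\frac1N\sum_x|\nabla^kH_z(x)|\le\begin{cases}CL,&k=1,\\ C\ln L,&k=2,\\ C,&k=3.\end{cases} \tag{S7}$$

Likewise, $\bar R=2g(0,0)$ is of order $\ln L$ for $D=2$, and is bounded for $D\ge3$.

The gain of an action under field driving is twice its gain under edge driving, plus the second difference $H_z(s+\mathbf e)+H_z(s-\mathbf e)-2H_z(s)$. For $\lambda\ge4q$ and large $L$, Eqs. (S3) and (S7) then give

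$$G_z=\sigma\,\Phi_z(\mathcal S_z)+O(N\ln L),\qquad |G_z|\le CNL,\qquad cNL\le G_z^*\le CNL, \tag{S8}$$

with $\sigma=1$ for edge driving and $\sigma=2$ for field driving.

When $\mathcal S_z=\mathcal M$ for all $z$, the error term for field driving is smaller on average. It contains one second difference for each edge of $\mathcal M$, taken along that edge and evaluated at its tail. Evaluate it instead at a fixed endpoint of the edge, chosen independently of $z$. The change is a sum of third differences, which is $O(N)$ by Eq. (S7). The new sum has zero average over $z$ by Eq. (S2).

Thus $\langle G_z\rangle=2N\bar R+O(N)$ for field driving. Together with Eqs. (5) and (S8), this completes the proof of Theorem 1.

### IV. Random barriers

We now prove Theorem 2. By Eq. (S8), $|\eta|\le C$, so we may assume that $\theta$ is small. A common shift of the barriers only rescales time. We can therefore take $B_e$ uniform on $[0,1]$ and $w_e=e^{B_e/\theta}$. The barriers are almost surely distinct. We take $L$ much larger than all other lengths.

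An edge is *$p$-open* if $B_e<p$. Otherwise the edge and its dual are *$p$-closed*. Let $\Lambda(v,k)$ be the square box of radius $k$ centered at $v$. For an edge $e$, the box $\Lambda(e,k)$ is centered at its left or lower endpoint. Distances in this section are in the maximum norm.

**A. Percolation estimates.** We use the following known facts on bond percolation in $\mathbb Z^2$. For every large $k$, there are $p_k>1/2$ and a length $\xi_k$, with $ck/\ln k\le\xi_k\le k/100$, such that:

- **(P1)** With probability at least $1-k^{-8}$, no $p_k$-closed dual path of diameter at least $k/20$ meets $\Lambda(v,2k)$.
- **(P2)** A $p_k$-open path crosses the annulus $\Lambda(v,2\xi_k)\setminus\Lambda(v,\xi_k)$ with probability at most $1-c$.
- **(P3)** With probability at most $C\xi_k^{-1-c}$, four alternating arms join a given edge to distance $\xi_k$, two of them $p_k$-open and two of them dual and $\frac12$-closed.

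Here $\xi_k$ lies just below the finite-size correlation length at $p_k$, which is chosen comparable to a small multiple of $k/\ln k$. Facts (P1) and (P2) are the exponential decay above this length and the Russo–Seymour–Welsh (RSW) bound below it [11,12]; see also Sec. 2 of Ref. [13]. For (P3), the probability is at most a constant times the critical four-arm probability by Lemma 6.3 of Ref. [14], and the critical four-arm exponent exceeds one [15].

Let $\mathcal A(e,k)$ be the event that, for *some* $p$, the two endpoints of $e$ are joined to the boundary of $\Lambda(e,k)$, but not to each other, by $p$-open paths in that box with $e$ removed. For $k<2$, let it be the sure event. It does not involve $B_e$. Its probability $\alpha(k)$ obeys

$$\alpha(k)\le C(1+k)^{-1-c}. \tag{S9}$$

Indeed, by planar duality, the event yields four alternating arms at level $p$. If $p\ge p_k$, the event in (P1) fails. If $\frac12\le p\le p_k$, the event in (P3) occurs. The case $p<\frac12$ follows by self-duality. Logarithms are absorbed by decreasing $c$.

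**B. Edges outside the minimum spanning tree.** Let $U$ be the set of edges $e\notin\mathcal M$ that satisfy Eq. (S6). This set does not depend on $z$, and it contains $\mathcal S_z\setminus\mathcal M$. Let $U_b\subset U$ consist of the edges $e$ whose endpoints are joined in $\mathcal M$ by a path that leaves $\Lambda(e,b)$. Set

$$\kappa=\theta^2\ln^2(1/\theta)+\theta/\lambda .$$

**Lemma 2.** *We have $\mathbb P(e\in U)\le C\kappa$, and $\mathbb P(e\in U_b)\le C\kappa\,b^{-c}$ for $1\le b\le1/\theta$.*

*Proof.* Write $e=xy$, $n=\lceil\theta^{-3}\rceil$ and $\Lambda=\Lambda(e,n)$. We discard the event $\mathcal A(e,n)$, whose probability is at most $C\theta^3\le C\kappa/b$.

Among the paths from $x$ to $y$ in $\Lambda$ that avoid $e$, minimize the largest barrier. Call the minimum $m$, and let $h$ be the edge with $B_h=m$. Since $\mathcal A(e,n)$ fails, $x$ and $y$ lie in distinct $m$-open clusters of the whole lattice with $e$ removed. This has two consequences.

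First, $e\notin\mathcal M$ implies $B_e>B_h$.

Second, each of the two clusters contains one endpoint of $h$. If the centers of the boxes around $e$ and $h$ are at distance $k$, the event

$$\mathcal A_h=\mathcal A(e,\lfloor k/3\rfloor)\cap\mathcal A(h,\lfloor k/3\rfloor)$$

therefore occurs. For a fixed edge $h$, this event involves neither $B_e$ nor $B_h$. Its probability is $\alpha(\lfloor k/3\rfloor)^2$, because the two boxes are disjoint whenever the event is nontrivial.

For a fixed edge $h$, let $m_h\le m$ be the value of $m$ obtained after setting $B_h=0$. It too involves neither $B_e$ nor $B_h$. A self-avoiding path that realizes $m_h$ shows that

$$\rho(x,y)\le e^{B_h/\theta}+|\Lambda|\,e^{m_h/\theta}.$$

We insert this in Eq. (S6) and use $-\ln(1-8/\lambda)\le16/\lambda$. For the edge $h$ with $B_h=m$, we find that $e\in U$ requires

$$0<B_e-B_h\le\frac{16\theta}{\lambda}+\psi(B_h-m_h),$$

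where $\psi(u)=\theta\ln(1+|\Lambda|e^{-u/\theta})$ for $u\ge0$, and $\psi(u)=0$ for $u<0$. Note that $\int\psi\le C\theta^2\ln^2|\Lambda|\le C\kappa$.

Let $\Omega$ be any event that does not involve $B_e$. Integrating over $B_e$, and summing over the possible edges $h$, gives

$$\mathbb P(e\in U,\ \Omega)\le C\theta^3+\frac{16\theta}\lambda\,\mathbb P(\Omega)+\sum_h\mathbb E\big[\mathbf 1_{\Omega\cap\mathcal A_h}\,\psi(B_h-m_h)\big]. \tag{S10}$$

If we drop $\Omega$ and integrate over $B_h$, a term at distance $k$ is at most $C\kappa\,\alpha(\lfloor k/3\rfloor)^2$. There are $O(k+1)$ such terms, so their sum is at most $C\kappa$ by Eq. (S9). This proves the first bound.

For the second bound, consider the annulus $\Lambda(e,b)\setminus\Lambda(e,3\sqrt b)$. Let $\Omega$ be the event that it does *not* contain a $\frac12$-open circuit around $e$ together with a $\frac12$-closed dual circuit surrounding that circuit. The critical RSW bounds, applied in disjoint dyadic annuli, give $\mathbb P(\Omega)\le Cb^{-c}$.

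Suppose that the two circuits exist, and that the path in $\mathcal M$ from $x$ to $y$ meets the open one. By the minimax property, the part of this path between its first and last meeting points is $\frac12$-open, so it cannot cross the dual circuit. The rest of the path lies inside the open circuit. Hence $e\in U_b$ implies $\Omega$.

In Eq. (S10), when $k\le\sqrt b$, the event $\Omega$ does not involve $B_h$ and is independent of $\mathcal A_h$. These terms gain a factor $\mathbb P(\Omega)$. The terms with $k>\sqrt b$ add up to at most $C\kappa b^{-c}$ by Eq. (S9). ∎

**C. Cutting the tree.** The next lemma is a variant of the bounds on disjoint tree crossings of Ref. [16].

**Lemma 3.** *For large integers $r$, there is a set $\mathcal C$ of edges of $\mathcal M$ such that each component of $\mathcal M\setminus\mathcal C$ lies in a box of radius $r$, and $\mathbb E|\mathcal C|\le CN(\ln r)^2/r^2$.*

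*Proof.* Root $\mathcal M$ at a fixed vertex and process the other vertices from the leaves upwards. Cut the edge from $v$ to its parent if the part still attached below $v$ reaches distance $r$ from $v$. Each resulting piece lies within distance $r$ of its top vertex. Each cut yields a path in its own piece from $v$ to the boundary of $\Lambda(v,r)$, so these paths are disjoint.

On average, the event in (P1) with $k=r$ fails for at most $Nr^{-8}$ vertices $v$. When it holds, duality provides $p_r$-open circuits around $v$ in $\Lambda(v,r/4)\setminus\Lambda(v,r/8)$ and in $\Lambda(v,r)\setminus\Lambda(v,3r/4)$, joined by a $p_r$-open path. The path from $v$ meets both circuits. By the minimax property, its part between them is $p_r$-open, and this part has diameter at least $r/2$.

Cover the lattice with $CN/\xi_r^2$ boxes of radius $\xi_r$. Each of these disjoint open paths crosses the annulus in (P2) around one of the boxes. By (P2) and the van den Berg–Kesten inequality [17], a given annulus has $j$ disjoint crossings with probability at most $(1-c)^j$. The mean number of paths is thus at most $CN/\xi_r^2$. ∎

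**D. Exchanging edges.** Let $\omega_z(e,k)$ be the difference between the maximum and the minimum of $H_z$ on $\Lambda(e,k)$. Equation (6) can be rewritten as

$$\Phi_z(\mathcal S)=2\sum_sH_z(s)-\sum_{xy\in\mathcal S}[H_z(x)+H_z(y)].$$

Replacing an edge $e$ by another edge of $\Lambda(e,k)$ changes this expression by at most $2\omega_z(e,k)$. We go from $\mathcal S_z$ to $\mathcal M$ in two steps.

First, remove one at a time the edges $e\in\mathcal S_z\setminus\mathcal M$ that are not in $U_b$. After each removal, the path in $\mathcal M$ between the endpoints of $e$ contains an edge that reconnects the two parts. We add this edge, which lies in $\Lambda(e,b)$. We end with a spanning tree $\mathcal S'$ such that $\mathcal S'\setminus\mathcal M\subset U_b$.

Second, orient $\mathcal S'$ and $\mathcal M$ towards $z$. In each tree, every state other than $z$ is the tail of exactly one edge. Each piece of Lemma 3 therefore contains equally many tails from the two trees. Discard the edges that belong to both trees and are not in $\mathcal C$. Such an edge has both endpoints in one piece, so the counts remain equal. The remaining edges of $\mathcal S'$ lie in $U_b\cup\mathcal C$. Pair them with the remaining edges of $\mathcal M$ so that paired edges have their tails in the same piece.

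Together, the two steps give

$$|\Phi_z(\mathcal S_z)-\Phi_z(\mathcal M)|\le2\sum_{e\in U}\omega_z(e,b)+2\sum_{e\in U_b\cup\mathcal C}\omega_z(e,2r+2). \tag{S11}$$

The summation sets do not depend on $z$. A discrete Taylor expansion around the center of the box, with Eq. (S7), gives $\langle\omega_z(e,k)\rangle\le CkL+C_k\ln L$, where $C_k$ depends only on $k$. Moreover, $\langle\Phi_z(\mathcal M)\rangle=N\bar R=O(N\ln L)$ by the sum rule. Averaging Eq. (S11) over $z$, and using Eq. (S8) with Lemmas 2 and 3, we obtain

$$\limsup_{L\to\infty}\mathbb E|\eta|\le C\Big(\kappa b+\kappa r\,b^{-a}+\frac{(\ln r)^2}{r}\Big),$$

where $a\in(0,1]$ is an admissible exponent in Lemma 2.

Choose $r=\lfloor\kappa^{-2/(4-a)}\rfloor$ and $b=\lceil\sqrt r\,\rceil$. Since $\kappa\ge\theta^2$, we have $b\le1/\theta$ for small $\theta$. The bound becomes $C\kappa^{2/(4-a)}\ln^2(1/\kappa)$, and the exponent $2/(4-a)$ exceeds $\frac12$. Since $\theta^2\le\theta^2+\theta/\lambda\le2\theta$, all logarithms can be absorbed by slightly decreasing this exponent. This proves Theorem 2.

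### V. Strong forces

We finally prove Theorem 3. Since the ring kernel decreases with distance, $H_z$ increases with the distance to $z$ along each coordinate. Thus $\nabla H_z\,\nabla\ell(\cdot,z)=|\nabla H_z|$ on every edge, and Eq. (S1) gives

$$\sum_e|\nabla H_z|=\sum_s\ell(s,z)\le NL. \tag{S12}$$

For the same reason, the time integral that defines $\nabla H_z$ has an integrand of constant sign. We bound it from below by keeping only $t\in[L^2,2L^2]$, where the slowest Fourier mode dominates the gradient of the ring kernel. Consider a site whose two coordinates relative to $z$ lie in $[L/8,3L/8]$. On each of its four edges, $|\nabla P_t|\ge c/L^3$ at these times, so that $|\nabla H_z|\ge cL$. There are at least $cN$ such sites, and each is the tail of an edge of $\mathcal S_z$. Hence

$$\sum_{e\in\mathcal S_z}|\nabla H_z|\ge c_0NL \tag{S13}$$

for large $L$, with an absolute constant $c_0>0$.

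Take $A\ge\ln16$, so that Lemma 1 applies. Set $u=(\lambda-4)\,\tau/\max_ew_e$, and define $\zeta$ by $1-\zeta=(1-8/\lambda)\,e^{-\Delta/k_BT}$. By Lemma 1, $|\nabla u|\le1$, and $u$ drops by at least $1-\zeta$ along each driven edge. Therefore $u\ge(1-\zeta)\,\ell(\cdot,z)$. Equations (S1) and (S12) then give

$$\sum_e\big(|\nabla H_z|-\nabla H_z\,\nabla u\big)\le\zeta NL .$$

Every term of this sum is nonnegative. On a driven edge along which $H_z$ increases, the term is at least $|\nabla H_z|$. With Eq. (S13), we conclude that

$$\Phi_z(\mathcal S_z)\ge(c_0-2\zeta)NL .$$

Under the assumptions of the theorem, $\zeta\le8e^{-A}+1/A$. For $A$ large enough, Eq. (S8) gives $G_z\ge c\,G_z^*$ for every target, and hence $\eta\ge c$. ∎
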